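# Where Bayes and Tukey Part: Tight Mistake Bounds for a Single Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Bayes Point Machine* and the *Center Point* replace the Bayes vote by one member of the concept class. We determine the cost of this replacement in the on-line model, where the teacher sees the hypothesis before choosing an instance. Our main result concerns polynomial threshold functions of a fixed degree $k$ on $\{-1,1\}^n$. The Bayes vote makes $O(n^{k+1})$ mistakes on this class. We prove that every learner whose hypotheses belong to the class, even a randomized one, can be forced to make $\Omega(n^{2k}\log n)$. The *Bayes Point Machine* attains this bound. Hence it is optimal among single classifiers, and for $k\ge2$ all of them are polynomially worse than the vote. For linear classifiers on a worst-case pool of $m\ge n^3$ points in $\mathbb R^n$, we prove that the $O(n^2\log m)$ mistakes of the *Center Point* are optimal, although the vote makes only $O(n\log m)$. The same factor $n$ is lost when ranking a worst-case set of exponentially many items in $\mathbb R^n$, even if the learner may propose any linear order.

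## 1 Introduction

The Bayes classifier predicts by a vote among all concepts that agree with the data. The outcome of the vote is usually not a concept in the class. A majority of quadratic classifiers need not be quadratic, and a majority of linear orders may contain a cycle. Herbrich, Graepel and Campbell [2] therefore suggested predicting with one central concept, the center of gravity of the version space. Their method is the *Bayes Point Machine* (BPM).

Gilad-Bachrach, Navot and Tishby [1] asked how well one concept can imitate the vote, and gave an answer in terms of *Tukey Depth*. For a log-concave posterior in $\mathbb R^n$ the center of gravity has depth at least $1/e$, so only a constant factor is lost. For an arbitrary posterior there is a *Center Point* of depth at least $1/(n+1)$, so at most a factor of order $n$ is lost.

This leaves the real price of a single classifier undecided. A log-concave prior provides deep points, but it may give the target a very small mass. The uniform prior over the distinct concepts gives every target a fair mass, but it may have no deep point. One could hope that a better prior, a better center, or an entirely different algorithm would have both advantages. We show that this is impossible. For polynomial classifiers, and for linear classifiers on a worst-case pool, the centers discussed in [1] are already optimal.

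### 1.1 The results of this paper

Theorem 1 deals with threshold functions of degree $k$ on the Boolean cube, which is the class of the polynomial kernel. The cutting plane method of Maass and Turán [4], or BPM, learns it with $O(n^{2k}\log n)$ mistakes for fixed $k$. This reduction to linear classifiers is a standard tool in learning theory, see e.g. [11]. However, the class has only $2^{O(n^{k+1})}$ members, so the vote needs only $O(n^{k+1})$ mistakes. We are not aware of an earlier lower bound for single classifiers that exceeds this order. We prove that the answer is

$$\Theta(n^{2k}\log n).$$

Thus a single quadratic classifier needs order $n^4\log n$ mistakes where the vote needs $O(n^3)$. The theorem also allows the degree to grow up to order $n^{1/4}$, with bounds that match up to a factor $2^{O(k)}$.

Theorem 2 deals with a pool of $m\ge n^3$ points in the unit ball of $\mathbb R^n$ and a margin $r\le n^{-9}$. Over the worst pool, the best mistake bound of a single linear classifier is

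$$\Theta\big(\min\{\,n\log(1/r),\ n^2\log m\,\}\big).$$

The center of gravity attains the first term and the *Center Point* attains the second. The second term is a case of the general bound of Balcázar et al. [6], which multiplies a Helly number by the logarithm of the class size. Hanneke, Livni and Moran [7] gave a version in terms of the Littlestone dimension. They note that the product is necessary for some classes and unnecessary for others. Theorem 2 shows that it is necessary for half-spaces.

Theorem 3 returns to the example that motivates [1], voting over linear orders. Alon, Moran and Moran [8] show that a ranking of $m$ items by a linear score in $\mathbb R^n$ can be learned with $O(n^2\log m)$ counterexamples. We prove a matching lower bound when $m$ is exponential in $n$, even against learners that propose arbitrary linear orders.

Two of our ingredients have earlier sources. Making the learner search blocks one at a time extends Angluin's argument for singletons [5]. Lemma 3 adapts the use of characters of the cube in Håstad's construction of threshold functions with large weights [9]. Large weights are also known for polynomial threshold functions [10], but they do not by themselves bound the number of mistakes from below.

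Section 2 presents the teacher that is used in all the proofs. Section 3 treats polynomial classifiers, and section 4 treats pools and linear orders. Section 5 discusses the results and their limits.

### 1.2 Preliminaries and Notation

A *learning problem* consists of examples, targets and hypotheses. Each target and each hypothesis *satisfies* some of the examples. Usually an example is a labeled instance, which is satisfied by the classifiers that give it that label. In every round the learner names a hypothesis $h$. The teacher either ends the game or returns an example that the target satisfies and $h$ does not. The latter counts as a *mistake*.

We say that *$\mu$ mistakes can be forced* if there are a prior on the targets and a randomized teacher against which every learner makes at least $\mu$ mistakes in expectation. The learner may be randomized, may know the prior, and has unlimited computing power. This is the equivalence query model [5]. For deterministic learners it gives lower bounds in the on-line mistake bound model of [1, 3].

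A vector $w$ labels $x$ by $+1$ if $w\cdot x>0$, and by $-1$ otherwise. We identify vectors with linear forms. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$. On $m\ge2$ points in $\mathbb R^n$, the vectors orthogonal to none of the points produce at most $m^n$ labelings [12]. We use three known upper bounds.

- **The vote** [3]. On a finite class $\mathcal C$, the Bayes classifier with the uniform prior (the *Halving* algorithm) makes at most $\log|\mathcal C|$ mistakes.
- **The center of gravity** [1, theorem 2]. Suppose that the instances in $\mathbb R^n$ have norm at most $R$, and that a unit vector classifies them with margin $r$. Then BPM makes at most $2.2\,n\ln(2R/r)$ mistakes.
- **The *Center Point*.** Let $\mathcal C\subset\mathbb R^n$ be a finite set of targets, none orthogonal to an instance. Predicting with a *Center Point* of the surviving targets makes at most $(n+1)\ln|\mathcal C|$ mistakes. Indeed, every closed half-space containing this point holds at least a $1/(n+1)$ fraction of the survivors [13], and a mistake eliminates such a half-space.

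## 2 Hiding the Target in One of Many Blocks

The teacher divides the coordinates into $B$ blocks and hides a string of $L$ bits in one of them. A single classifier must commit its weight to some block. When it does, the teacher plays a binary search against it there, even if the block is a wrong one. The learner discovers that a block is wrong only when the search in it is over. It therefore pays about $BL$ mistakes for $L+\log B$ bits of information. The teacher then repeats the game at a much smaller scale.

To make this precise, fix integers $B,L,E,S\ge1$ with $S\le B/2$. There are $T=ES$ *stages*, divided into $E$ *epochs* of $S$ consecutive stages. A *secret* is a sequence $(J_t,y_t)_{t\le T}$ with $J_t\in[B]$ and $y_t\in\{0,1\}^L$, in which the $J_t$ of each epoch are distinct. Block $j$ is *unused* at stage $t$ if $j\ne J_\tau$ for all earlier stages $\tau$ of the same epoch.

A *position* at stage $t$ consists of the past $(J_\tau,y_\tau)_{\tau<t}$, a nonempty set of unused blocks called *live*, and a string $\pi_j$ of length less than $L$ for each live $j$. A secret is *compatible* with the position if it extends the past, $J_t$ is live, and $y_t$ extends $\pi_{J_t}$.

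**Definition 1.** *A* scheme *assigns a target to every secret. To every position it assigns a set $\Gamma$ of examples, and two examples $a_j^0,a_j^1$ for each live $j$, such that:*

1. *The target of every compatible secret satisfies $\Gamma$. It also satisfies $a_j^\beta$ whenever $J_t\ne j$ or $y_t$ extends $\pi_j\beta$.*
2. *No hypothesis satisfies $\Gamma$ together with all the $a_j^0$ and $a_j^1$.*

**Lemma 1.** *If a learning problem has a scheme, then $TBL/8$ mistakes can be forced.*

*Proof.* For each epoch independently, the teacher draws a uniformly random sequence of $S$ distinct blocks. This defines $J_1,\dots,J_T$. It also draws independent uniform strings $y_{t,j}\in\{0,1\}^L$ for all $t$ and $j$, and sets $y_t=y_{t,J_t}$. It uncovers these data gradually, and maintains a position in which $\pi_j$ is the uncovered part of $y_{t,j}$. At the start of a stage all unused blocks are live and all $\pi_j$ are empty.

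Given a hypothesis $h$, the teacher proceeds as follows.

1. If $h$ fails an example in $\Gamma$, return the first such example.
2. Otherwise let $a=a_j^\beta$ be the first of the remaining examples that $h$ fails. Uncover the next bit of $y_{t,j}$ and append it to $\pi_j$. If this completes the string, uncover whether $J_t=j$. If so, start the next stage, and if not, remove $j$ from the live set.
3. If the uncovered bit equals $\beta$, return $a$. Otherwise go back to step 1 with the same $h$.

The game ends after the last stage is completed and any pending example is returned. The secret stays compatible with the position throughout. Hence, by property 1, the target satisfies every returned example.

If the game has a positive probability of never ending, the expected number of mistakes is infinite. So assume that all stages are completed almost surely. The answers depend only on the hypotheses and the uncovered data. Therefore, given the learner's coins and the uncovered data, the next bit is fair and $J_t$ is uniform on the live set.

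The first fact shows that each uncovered bit produces a mistake with conditional probability $1/2$. The second shows that, in a stage that starts with $B'$ live blocks, the number of completed strings is uniform on $[B']$. Since $B'>B/2$, the expected number of uncovered bits is at least $TLB/4$. □

The binary searches use the following code. For a word $y\in\{0,1\}^b$, read as a binary integer with the most significant bit first, let $\theta(y)=3y+1$. For a string $\pi$ of length less than $b$, let $x=x(\pi)$ be the $b$-bit integer $\pi10\cdots0$. Both $\theta(y)$ and $3x$ lie in $[3\cdot2^b]$, and

$$\theta(y)\le3x-2\ \text{ if $y$ extends }\pi0,\qquad \theta(y)\ge3x+1\ \text{ if $y$ extends }\pi1. \tag{1}$$

## 3 Polynomial Classifiers

Let $\mathcal C_{n,k}$ be the class of signs of real polynomials of degree at most $k$ on $\{-1,1\}^n$. It is the class of linear classifiers on the $D=\sum_{i\le k}\binom ni\le(en/k)^k$ monomial features. The following theorem is the main result of the paper.

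**Theorem 1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for all $k\ge1$ and $n\ge C_0k^4$, with targets in $\mathcal C_{n,k}$.*

1. *If the hypotheses belong to $\mathcal C_{n,k}$, then $(c_0n/k)^{2k}\log n$ mistakes can be forced.*
2. *BPM on the monomial features makes at most $(C_0n/k)^{2k}\log n$ mistakes.*
3. *The Bayes vote with the uniform prior on $\mathcal C_{n,k}$ makes at most $n(en/k)^k$ mistakes.*

For fixed $k$, part 1 asks for order $D$ stages with order $D\log D$ mistakes in each. The difficulty is that an instance has only $n$ bits. With these bits it must test one block at one scale, and cancel the much larger weights left in that block by earlier stages. We first identify a family of linear forms that instances can express. We then build a scheme inside this family.

### 3.1 From Polynomials to Matrices

Fix an integer $p$ and let $F=p^{k-1}$. We view the tensors in $(\mathbb R^p)^{\otimes k}$ as $F\times p$ matrices, whose rows are indexed by the first $k-1$ indices. A linear form on these matrices is *simple* if its coefficients are in $\{0,\pm1\}$, and its coefficient matrix either vanishes outside one row or has all rows equal. In both cases it is a tensor product of $k$ vectors from $\{0,\pm1\}^p$. A form is *admissible* if it is a sum of three simple forms, some of which may be zero.

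In the *matrix problem*, the targets and hypotheses are real $F\times p$ matrices and the examples are the admissible forms. A matrix $w$ satisfies $a$ if $a(w)>0$.

**Lemma 2.** *Let $n\ge6kp$. If $\mu$ mistakes can be forced in the matrix problem, then $\mu$ mistakes can be forced with targets and hypotheses in $\mathcal C_{n,k}$.*

*Proof.* Arrange $6kp$ of the Boolean variables into groups $\xi_{l,i}$, for $l\in\mathbb Z_3$ and $i\in[k]$, each made of $p$ pairs. Fix the other variables to $1$. Let $\bar\xi_{l,i}\in\{0,\pm1\}^p$ list the averages of the pairs. To a matrix $w$ we associate the polynomial

$$P_w(\xi)=\sum_{l\in\mathbb Z_3}\langle w,\ \bar\xi_{l,1}\otimes\dots\otimes\bar\xi_{l,k}\rangle ,$$

whose degree is at most $k$.

For each admissible $a$, fix a decomposition $a=\sum_l x_{l,1}\otimes\dots\otimes x_{l,k}$ with $x_{l,i}\in\{0,\pm1\}^p$. We encode $a$ by a random labeled instance $(\xi,\varepsilon)$. Choose a uniform sign $\varepsilon$ and an independent uniform shift $s\in\mathbb Z_3$. For each $l$ independently, choose uniform signs $\varepsilon_{l,1},\dots,\varepsilon_{l,k}$ subject to having product $\varepsilon$. Write $x_{l+s,i}$ into group $(l,i)$, using $(1,1)$ for $1$, $(-1,-1)$ for $-1$, and an independent fair choice of $(1,-1)$ or $(-1,1)$ for $0$. Finally, multiply the group by $\varepsilon_{l,i}$. Every outcome obeys

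$$\varepsilon P_w(\xi)=a(w). \tag{2}$$

Consider a multilinear monomial $\chi$ of degree at most $k$ in the grouped variables, with $d_{l,i}$ variables in group $(l,i)$. Given $\varepsilon$, the mean of $\prod_i\varepsilon_{l,i}^{d_{l,i}}$ is $1$ if all $k$ exponents are even, $\varepsilon$ if all are odd, and $0$ otherwise. Because of the bound on the degree, $E[\varepsilon\chi(\xi)]$ vanishes unless $\chi$ consists of exactly one variable from each of the $k$ groups of a single $l$. In that case let these variables lie in pairs $j_1,\dots,j_k$. Averaging over the shift gives $E[\varepsilon\chi(\xi)]=a_{j_1\dots j_k}/3$. It follows that for every polynomial $H$ of degree at most $k$ there is a matrix $h$ with

$$E[\varepsilon H(\xi)]=a(h)\quad\text{for all admissible }a. \tag{3}$$

Let the target be the sign of $P_w$, where $w$ is the target of the matrix problem. Represent the learner's hypothesis by a polynomial $H$ with no zeros on the cube, which is possible by adjusting its constant term. Submit the corresponding $h$ to the teacher of the matrix problem. If the teacher returns $a$, then $a(h)\le0<a(w)$. By (3) some outcome has $\varepsilon H(\xi)<0$, and by (2) its label $\varepsilon$ is correct. Return this outcome to the learner.

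The translation of hypotheses and examples does not use $w$. It therefore turns the learner into a learner for the matrix problem with the same number of mistakes. □

### 3.2 Gauges

Admissible forms have bounded coefficients, whereas a binary search needs many multiples of a given number. The next lemma supplies such multiples at many scales, using only two coordinates per scale. Let $d$ be a positive even integer, and put $q=2^{d-1}$ and $Q=2^{d/2}$.

**Lemma 3.** *There are linear forms $u_{\ell,s}$ on $\mathbb R^{2q}$, for $\ell\in[q]$ and $s\in[Q]$, with coefficients in $\{0,\pm1\}$ and the following properties. For each $\ell$, the forms $u_{\ell,1},\dots,u_{\ell,Q}$ have disjoint supports. For all reals $\mu_1,\dots,\mu_q$ there is $f\in\mathbb R^{2q}$ such that*

$$|u_{\ell,s}(f)-\mu_\ell|\le\sum_{\ell'>\ell}|\mu_{\ell'}|\quad\text{for all }\ell,s.$$

*Proof.* Index the coordinates by $\zeta\in\{-1,1\}^d$. At least $q$ subsets of $[d]$ have size at least $d/2$. List $q$ of them as $\alpha_1,\dots,\alpha_q$ in order of non-increasing size, and let $\chi_\ell(\zeta)=\prod_{i\in\alpha_\ell}\zeta_i$. Choose $Q$ different assignments to the variables in $\alpha_\ell$, and let $Z_{\ell,1},\dots,Z_{\ell,Q}$ be the corresponding disjoint subcubes. Set

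$$u_{\ell,s}(f)=\sum_{\zeta\in Z_{\ell,s}}\chi_\ell(\zeta)f(\zeta),\qquad f=\sum_{\ell'}\mu_{\ell'}2^{|\alpha_{\ell'}|-d}\chi_{\ell'} .$$

The term $\ell'=\ell$ contributes $\mu_\ell$ to $u_{\ell,s}(f)$. A term with $\alpha_{\ell'}\not\subseteq\alpha_\ell$ contributes zero, and this covers every $\ell'<\ell$. Any other term contributes at most $|\mu_{\ell'}|$ in absolute value. □

We call such a set of $2q$ coordinates a *gauge*, and $u_{\ell,1},\dots,u_{\ell,Q}$ the *units* of its *level* $\ell$. *Setting* the levels to $\mu_1,\dots,\mu_q$ means giving the coordinates the value $f$.

### 3.3 A Scheme for the Matrix Problem

**Lemma 4.** *Let $d\ge6$ be even, with $q=2^{d-1}\ge k$. Put $b=d/2-2$, $c=8k$ and $p=(2c+5)q^2$. The matrix problem has a scheme with $B=Fq$, $L=qb$, $E=q$ and $S=B/2$.*

*Proof.* We lay out the coordinates, define the targets and the examples, and then check definition 1. Note that $3\cdot2^b\le Q\le q$. Also $p\le21q^3\le16q^4=Q^8$ and $3q\le Q^8$, so

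$$3B=3qp^{k-1}\le Q^c. \tag{4}$$

**Coordinates.** All rows have the same layout. We use the name of a coordinate also for the form that reads it.

- Each row holds $q$ blocks. Block $j$ has *ruler* coordinates $\rho_{j,s}$ for $s\in[Q]$, *data* coordinates $z_{j,i}$ for $i\in[q]$, and a *mass* coordinate $g_{j,e}$ for each epoch $e\in[q]$. These take at most $3q^2$ columns.
- Each row holds one *reference gauge* for each epoch. These take $2q^2$ columns.
- The $T=Fq^2/2$ stages are cut into runs of $q$ consecutive stages, and each row serves $q/2$ runs. A run has $c$ *slack gauges*, and coordinates $\sigma_{t,0},\dots,\sigma_{t,c}$ for each of its stages $t$. These take at most $2cq^2$ columns.

If $t$ is the $\ell$-th stage of its run, let $v^{t,i}_s$ be the units of level $\ell$ in the $i$-th slack gauge of that run.

The levels of the reference gauges are allocated according to the secret. Stage $t$ takes the first free level in the reference gauge of its epoch in the row of $J_t$. Such a level exists, because a row has $q$ blocks and no block repeats within an epoch. Let $u^t_s$ be the units of this level. They depend only on $J_1,\dots,J_t$.

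**Targets.** Let $\eta>0$ be small and let $M_t=\eta^{(c+1)t}$. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with all other parameters fixed. Cut $y_t$ into $q$ words of $b$ bits, and let $\theta_{t,1},\dots,\theta_{t,q}$ be their codes. The target $w$ is defined as follows.

Set the reference level of stage $t$ to $M_t$, and the free reference levels to zero. Set the level of stage $t$ in the $i$-th slack gauge to $\eta^iM_t$. By lemma 3,

$$u^t_s(w)=M_t+O(M_{t+1}),\qquad v^{t,i}_s(w)=(1+o(1))\,\eta^iM_t .$$

Let $g_{j,e}(w)=M_t/2$ if $j=J_t$ for a stage $t$ of epoch $e$, and $g_{j,e}(w)=0$ otherwise. Let

$$\rho_{j,s}(w)=\sum_{\tau:J_\tau=j}u^\tau_s(w),\qquad z_{j,i}(w)=\sum_{\tau:J_\tau=j}\ \sum_{s\le\theta_{\tau,i}}u^\tau_s(w),$$

$$\sigma_{t,0}(w)=\frac12\sum_{\substack{\tau\ge t\\ \text{in the epoch of }t}}M_\tau-tM_{T+1},\qquad \sigma_{t,i}(w)=\tfrac12\eta^iM_t\quad(i\in[c]).$$

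All remaining coordinates are zero.

**Examples.** Fix a position at stage $t$ of epoch $e$. Let $t_0$ be the first stage of this epoch, and write $\sigma=\sigma_{t,c}$. The past determines the forms

$$\tilde\rho_{j,s}=\rho_{j,s}-\sum_{\tau<t:J_\tau=j}u^\tau_s,\qquad \tilde z_{j,i}=z_{j,i}-\sum_{\tau<t:J_\tau=j}\ \sum_{s\le\theta_{\tau,i}}u^\tau_s ,$$

which cancel the contribution of the earlier stages exactly.

For a live block $j$, the string $\pi_j$ consists of $i_j-1$ full words and a proper prefix $\pi$ of word $i_j$. Let $x_j=x(\pi)$ and define

$$a^0_j=\sum_{s\le3x_j-1}\tilde\rho_{j,s}-\tilde z_{j,i_j}+\sigma,\qquad a^1_j=\tilde z_{j,i_j}-\sum_{s\le3x_j}\tilde\rho_{j,s}+\sigma .$$

The set $\Gamma$ consists of the following forms:

$$\sum_{j\in[B]}g_{j,e}-\sigma_{t_0,0},\qquad \sigma_{\tau,0}-g_{J_\tau,e}-\sigma_{\tau+1,0}\quad(t_0\le\tau<t), \tag{5}$$

$$\sigma,\qquad \sigma_{t,i-1}-\sum_{s\in[Q]}v^{t,i}_s,\qquad v^{t,i}_s-\sigma_{t,i}\quad(i\in[c],\ s\in[Q]), \tag{6}$$

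$$\sigma-g_{j,e}\quad(j\text{ unused and not live}),\qquad \tilde\rho_{j,3x_j}-g_{j,e}+\sigma\quad(j\text{ live}). \tag{7}$$

**The examples are admissible.** The form $\sum_jg_{j,e}$ has all rows equal, and a single coordinate is simple. This covers (5) and the first forms in (7). The forms in (6) are simple, since units of one level have disjoint supports.

Each remaining form is $\sigma$ plus a form supported on the row of block $j$. We check the coefficients of the latter on the reference gauges. The stages $\tau$ with $J_\tau=j$ belong to different epochs, so they use different gauges. Within one gauge the contribution is either $-u^\tau_s$ or a difference of two sums of the type $\sum_{s\le N}u^\tau_s$. These units have disjoint supports, so all coefficients are in $\{0,\pm1\}$.

**Property 1.** Let $w$ be the target of a compatible secret. The forms in (5) take the positive values $t_0M_{T+1}$ and $M_{T+1}$. For $0\le i\le c$ we have $\sigma_{t,i}(w)=(\frac12+o(1))\eta^iM_t$. Hence the forms in (6) are positive for small $\eta$.

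Let $j\ne J_t$ be unused. Then $g_{j,e}$ and all the $\tilde\rho_{j,s}$ and $\tilde z_{j,i}$ take values $O(M_{t+1})$, whereas $\sigma(w)=M_{t+1}/(2\eta)$. Every example attached to $j$ is therefore positive.

For $j=J_t$ we have $g_{j,e}(w)=M_t/2$ and

$$\tilde\rho_{j,s}(w)=(1+o(1))M_t,\qquad \tilde z_{j,i}(w)=(\theta_{t,i}+o(1))M_t .$$

Thus its form in (7) is positive. By (1), so is $a_j^\beta$ when $y_t$ extends $\pi_j\beta$. There are finitely many secrets and positions, so one value of $\eta$ serves them all.

**Property 2.** Suppose that all the examples are positive at a matrix $h$, and evaluate every form at $h$. Adding the forms in (5) gives $\sum_{j\text{ unused}}g_{j,e}>\sigma_{t,0}$. From (6) we get $\sigma>0$ and $\sigma_{t,i-1}>Q\sigma_{t,i}$ for all $i\in[c]$. Together with (4),

$$\sum_{j\text{ unused}}g_{j,e}>Q^c\sigma\ge3B\sigma .$$

On the other hand, for a live $j$ the sum of $a_j^0$, $a_j^1$ and its form in (7) is $3\sigma-g_{j,e}$. For any other unused $j$, (7) gives $g_{j,e}<\sigma$. Hence $g_{j,e}<3\sigma$ for every unused $j$, which is a contradiction. □

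### 3.4 Proof of Theorem 1

Let $d$ be the largest even integer for which $p=(16k+5)4^{d-1}$ obeys $6kp\le n$. Raising $d$ by two multiplies $p$ by 16. Therefore $p>n/(96k)$ and $q^2>n/(2016k^2)$. When $C_0$ is large, $n\ge C_0k^4$ gives $d\ge6$ and $q^2>\sqrt n\ge k^2$. So lemma 4 applies, with $b\ge d/6\ge(\log n)/24$. By lemmas 1 and 2, the number of mistakes that can be forced is at least

$$\frac{TBL}8=\frac{(Fq^2)^2\,b}{16}=\frac b{16}\left(\frac{p^k}{16k+5}\right)^2\ge\left(\frac{c_0n}k\right)^{2k}\log n$$

for a small absolute $c_0$. This proves part 1.

For part 2, let $\phi(\xi)\in\{-1,1\}^D$ be the feature vector and let $f$ be the target. The system $f(\xi)\,w\cdot\phi(\xi)\ge1$, over all $\xi$, is feasible. It has a vertex, because the monomials are linearly independent. By Cramer's rule and Hadamard's inequality, the entries of this vertex are at most $D^{D/2}$ in absolute value. Thus $R/r\le D^{D/2+1}$, and BPM makes $O(D^2\log D)$ mistakes, which is within the stated bound.

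Part 3 follows from $|\mathcal C_{n,k}|\le(2^n)^D$. □

## 4 Optimality of the Center Point

In theorem 1 the optimal classifier is the center of gravity. On an arbitrary pool of points the margin may be far smaller, and the *Center Point* takes over.

### 4.1 Linear Classifiers on a Finite Pool

Let $X$ be a pool in the unit ball of $\mathbb R^n$. The targets are the unit vectors $w$ such that $|w\cdot x|$ is nonzero and at least $r$ for all $x\in X$. The hypotheses are all vectors in $\mathbb R^n$. We allow $r=0$, in which case $\log(1/r)=\infty$.

**Theorem 2.** *Let $n\ge7$, $m\ge n^3$ and $0\le r\le n^{-9}$, and put*

$$\mu=\min\{\,n\log(1/r),\ n^2\log m\,\}.$$

*On every pool of at most $m$ points, either BPM or the* Center Point *makes $O(\mu)$ mistakes. On some such pool $\Omega(\mu)$ mistakes can be forced. The implied constants are absolute.*

The vote makes at most $n\log m$ mistakes on every pool. Without a margin assumption, the whole factor of order $n$ in the *Center Point* bound is therefore the price of using one classifier.

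*Proof.* The upper bounds are those of section 1.2, with one representative vector for each labeling of the pool.

For the lower bound we build a scheme with one epoch, $B=\lfloor(n-1)/2\rfloor$ blocks, $S\le B/2$ stages and $L=b$. We choose $S$ and $b$ at the end. Block $j$ has two coordinates $g_j,z_j$, and there is one further coordinate $o$. Put

$$\Lambda=2^{b+3}B,\qquad M_t=\Lambda^{S+1-t},\qquad s_t=3\cdot2^bM_{t+1}+1 .$$

Then

$$2Bs_t+1\le M_t\quad(t\le S). \tag{8}$$

The target has $o=1$ and $(g_{J_t},z_{J_t})=(M_t,\ \theta(y_t)M_t)$ for $t\le S$. Its other coordinates are zero.

At a position of stage $t$, for a live $j$ and $x=x(\pi_j)$, let

$$a_j^0=(3x-1)g_j-z_j+s_to,\qquad a_j^1=z_j-3xg_j+s_to .$$

Let $\Gamma$ consist of

$$o,\qquad \sum_jg_j-\Big(\sum_{\tau\le S}M_\tau-1\Big)o,\qquad (M_\tau+1)o-g_{J_\tau}\quad(\tau<t),$$

together with $s_to-g_j$ for each unused $j$ that is not live. All these instances are labeled $+1$.

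A block outside $\{J_1,\dots,J_t\}$ has $0\le g_j\le M_{t+1}$ and $0\le z_j\le3\cdot2^bM_{t+1}$ in the target. Property 1 follows from this and (1).

For property 2, suppose that a hypothesis satisfies all the examples, so in particular it has $o>0$. Since $a_j^0+a_j^1=2s_to-g_j$, it has $g_j<2s_to$ for all unused $j$. It also has $g_{J_\tau}<(M_\tau+1)o$ for $\tau<t$. By (8), its value of $\sum_jg_j$ is less than $(\sum_{\tau\le t}M_\tau-1)o$. This contradicts the second member of $\Gamma$. Lemma 1 now forces $SBb/8$ mistakes.

Let the pool consist of all the instances that occur. There are at most $2^{b+1}BS+2\le2^bn^2$ of them. Each is an integer vector with an odd $o$-coefficient, and all coordinates of a target other than $o$ are even. So every product of an instance with a target is odd, and has absolute value at least one. Instances have norm at most $3M_1$, and targets have norm at most $7\cdot2^bM_1$. After normalization the margin is at least $1/(21\cdot2^bM_1^2)\ge\Lambda^{-3S}$.

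Finally, let $\lambda=\min\{\log m,\frac13\log(1/r)\}$, so that $\lambda\ge3\log n$. Choose

$$b=\lfloor\lambda/3\rfloor,\qquad S=\min\Big\{\lfloor B/2\rfloor,\ \Big\lfloor\frac{\log(1/r)}{3\lambda}\Big\rfloor\Big\}.$$

Both are positive. We have $2^bn^2\le m$ and $\Lambda\le4n2^b\le2^\lambda$, hence $\Lambda^{-3S}\ge r$. Moreover $SBb=\Omega(n\min\{n\lambda,\log(1/r)\})=\Omega(\mu)$. □

### 4.2 Linear Orders

Consider $m$ items in $\mathbb R^n$. A target is a vector $w$ that ranks the items by their scores $w\cdot v$, without ties. An example states that one item is above another. A vote on each pair makes $O(n\log m)$ mistakes, but its predictions may be cyclic. We now require only that the predictions be transitive.

**Theorem 3.** *Let $n\ge7$ and $m\ge n^8$. There are $m$ items in $\mathbb R^n$ on which*

$$\Omega\big(n\log m\cdot\min\{n,\log m\}\big)$$

*mistakes can be forced, even if every linear order of the items is allowed as a hypothesis. If also $m\ge2^n$, this matches the $O(n^2\log m)$ mistakes of the* Center Point.

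*Proof.* For the upper bound, apply the *Center Point* to the differences of the items and break ties arbitrarily.

For the lower bound we arrange the examples of theorem 2 in a cycle. Take the same targets, with $b=\lfloor\frac12\log m\rfloor$ and $S=\min\{\lfloor B/2\rfloor,\lfloor\frac14\log m\rfloor\}$. At a position of stage $t$ define

$$v_j=\Big(2js_t+\sum_{\tau<t:\,J_\tau\le j}M_\tau\Big)o-\sum_{i\le j}g_i\qquad(0\le j\le B),$$

and let $v_j'=v_{j-1}+a_j^0$ for each live $j$. The vector $v_j$ is determined by $t$, $j$ and a subset of $[S]$. Over all positions, the number of vectors $v_j$ and $v'_j$ is thus at most $S(B+1)2^{S+b}\le m$. These are the items, with arbitrary further items added to reach $m$.

If $j$ is not live, then $v_j-v_{j-1}$ is positive on every compatible target. By (8), so is $v_0-v_B$. Let $\Gamma$ consist of the corresponding comparisons. If $j$ is live, then

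$$v'_j-v_{j-1}=a_j^0,\qquad v_j-v_j'=a_j^1,$$

and we use these two comparisons as the examples of block $j$. Property 1 holds as before. It survives a small perturbation of the targets that removes all ties. Taken together the comparisons form a directed cycle, so no linear order satisfies them all. This is property 2, and lemma 1 forces $SBb/8$ mistakes. □

## 5 Summary and discussion

We have determined the on-line cost of replacing the Bayes vote by a single classifier in two settings. For Boolean threshold functions of fixed degree $k$, the optimal mistake bound is $\Theta(n^{2k}\log n)$ and the *Bayes Point Machine* attains it. For linear classifiers on a worst-case pool, in the range of theorem 2, the better of the center of gravity and the *Center Point* is optimal. For a worst-case set of exponentially many items, transitivity alone costs a factor of order $n$.

These results limit what can be gained by choosing the prior. Theorem 4 of [1] gives at most $\log(1/\gamma)/\log(1+D_0)$ mistakes when the target has prior mass $\gamma$ and the hypotheses have *Bayes Depth* at least $D_0$. Fix $k$, and take any prior that gives each member of $\mathcal C_{n,k}$ a mass of $2^{-O(n^{k+1})}$. By theorem 1, there is a version space in which every member of the class has *Bayes Depth* $O(1/(n^{k-1}\log n))$. Constant depth and a fair mass for every target are thus incompatible.

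Our teacher sees the hypothesis. The lower bounds therefore do not apply to a Gibbs learner whose draw is hidden, or to instances drawn independently from a fixed distribution. They also do not cover membership queries or small committees of classifiers. We do not know how large a committee of quadratic classifiers must be in order to make $O(n^3)$ mistakes, or the right bound for linear orders when $m$ is polynomial in $n$.
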